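\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Regret}{Regret}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof that Importance Weight Aware Updates\\ are Generalized Implicit Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online gradient descent is sensitive to its learning rate, and importance weights make the problem worse. Importance Weight Aware (IWA) updates address it by replacing each gradient step with a gradient flow. \citet{ChenO23b} proved that these updates do at least as well as gradient steps on the dual function that controls the regret, under sign conditions on the first and third derivatives of the loss. We prove their theorem in a few lines, from one observation: the IWA step uses a convex combination of the gradients at the current iterate and at the next one. The argument needs neither sign condition, and it gives an explicit lower bound on the gain.
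\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the analysis of an alternative to the gradient step in Online Convex Optimization~\citep{Orabona19}. In each of $T$ rounds, an algorithm commits to a point $\bx_t\in\R^d$, after which a convex loss $\ell_t$ is revealed. The algorithm is judged by its \emph{regret} against a fixed $\bu\in\R^d$,
\[
\Regret_T(\bu) \triangleq \sum_{t=1}^T \bigl(\ell_t(\bx_t)-\ell_t(\bu)\bigr)~.
\]

Online Gradient Descent (OGD)~\citep{Zinkevich03} moves to $\bx_{t+1}=\bx_t-\eta\bg_t$, for a learning rate $\eta>0$ and a subgradient $\bg_t$ of $\ell_t$ at $\bx_t$. If $\eta$ is large, or if the loss carries a large importance weight, this step can land far past the minimum of $\ell_t$. The Importance Weight Aware (IWA) updates of \citet{KarampatziakisL11} avoid this for linear predictors, by running the gradient flow of $\ell_t$ for time $\eta$.

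\citet{ChenO23b} analyzed IWA updates within generalized implicit Follow-the-Regularized-Leader (FTRL)~\citep{ChenO23a}. There, a step $\bx_{t+1}=\bx_t-\eta\bz_t$ is scored by a dual function $H_t$, and the difference $H_t(\bg_t)-H_t(\bz_t)$ is subtracted from the regret bound of OGD. Their main theorem states that this difference is non-negative for IWA updates, provided that the first and third derivatives of the loss agree in sign along the flow.

\paragraph{Contributions}
We give a shorter and more elementary proof of that theorem. We observe that $\bz_t$ lies on the segment between the gradients of $\ell_t$ at $\bx_t$ and at $\bx_{t+1}$. Then, we split $H_t$ into a convex function minimized at the second of these gradients and a quadratic minimized at $\bz_t$. Neither part can be larger at $\bz_t$ than at $\bg_t$. The same argument removes the sign conditions and shows that the gain is at least $\frac{\eta}{2}\|\bg_t-\bz_t\|_2^2$. In particular, it covers the logistic loss, for which the sign conditions fail on misclassified samples.

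\paragraph{Related Work}
The only earlier proof we know of is the original one~\citep[Theorem~3.2]{ChenO23b}. It uses Jensen's inequality to reduce the claim to a separate inequality for each gradient along the flow. These inequalities are turned into scalar ones and settled, in two cases, with two lemmas: a sign analysis of three derivatives of the flow, and a trapezoidal estimate of an integral. Our proof uses none of these steps.

The function $H_t$ and its link with the regret are due to \citet{ChenO23a}. They also show that its minimizer is a subgradient at $\bx_{t+1}$, which gives the implicit update~\citep{KivinenW97,KulisB10}. Moreover, in their analysis of two-step updates they expand both terms of $H_t$ using a common primal point, as we do here. That solutions of scalar autonomous differential equations are monotone is a textbook fact. It underlies the no-overshooting property that \citet[Section~4.2]{KarampatziakisL11} call \emph{safety}. Finally, a step that mixes the derivatives at its two endpoints is known in numerical analysis as a $\theta$-method~\citep[Chapter~1]{Iserles09}. What we add is that the IWA step has this form, and that this alone implies the theorem.

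\section{Definitions and Tools}
\label{sec:def}

We need very little convex analysis, all of it found in \citet{Rockafellar70}. Let $f:\R^d\to(-\infty,+\infty]$ be finite at some point. We write $\bz\in\partial f(\bx)$, and call $\bz$ a \emph{subgradient}, when $f(\by)\geq f(\bx)+\langle\bz,\by-\bx\rangle$ for all $\by$. The \emph{Fenchel conjugate} $f^\star(\bz)\triangleq\sup_{\by}\,[\langle\bz,\by\rangle-f(\by)]$ is convex, being a supremum of affine functions. The two definitions give the Fenchel-Young inequality with its equality case:
\begin{equation}
\label{eq:fy}
f^\star(\bz)-\langle\bz,\bx\rangle\geq -f(\bx),
\qquad\text{with equality if } \bz\in\partial f(\bx)~.
\end{equation}

\subsection{Generalized Implicit FTRL}

The theorem of \citet{ChenO23b} is about generalized implicit FTRL on $\R^d$ with the regularizer $\frac{1}{2\eta}\|\cdot\|_2^2$, whose conjugate is $\frac{\eta}{2}\|\cdot\|_2^2$. This algorithm starts from $\btheta_1=\boldsymbol{0}$. In round $t$ it plays $\bx_t=\eta\btheta_t$, observes $\ell_t$, picks a surrogate gradient $\bz_t$, and sets $\btheta_{t+1}=\btheta_t-\bz_t$. Thus, $\bx_{t+1}=\bx_t-\eta\bz_t$. The surrogate is compared with a subgradient $\bg_t\in\partial\ell_t(\bx_t)$ through
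\[
H_t(\bz)\triangleq\frac{\eta}{2}\|\btheta_t-\bz\|_2^2+\ell_t^\star(\bz),
\qquad
\delta_t\triangleq H_t(\bg_t)-H_t(\bz_t),
\]
and the update is a \emph{generalized implicit update} if $\delta_t\geq0$.

The following bound explains the role of $\delta_t$. We use it only to translate our result into a regret guarantee, and we include its proof for completeness.

\begin{theorem}[{\citealp[Theorem~3.1]{ChenO23a}, Euclidean case}]
\label{thm:regret}
If $\ell_t^\star(\bz_t)$ is finite for all $t$, then for all $\bu\in\R^d$
\[
\Regret_T(\bu)\leq\frac{\|\bu\|_2^2-\|\bu-\bx_{T+1}\|_2^2}{2\eta}
+\sum_{t=1}^T\left(\frac{\eta}{2}\|\bg_t\|_2^2-\delta_t\right).
\]
\end{theorem}
\begin{proof}
From \eqref{eq:fy} and $\bx_t=\eta\btheta_t$, we get
\[
H_t(\bg_t)=\frac{\eta}{2}\|\btheta_t\|_2^2+\frac{\eta}{2}\|\bg_t\|_2^2-\ell_t(\bx_t),
\qquad
H_t(\bz_t)\geq\frac{\eta}{2}\|\btheta_{t+1}\|_2^2+\langle\bz_t,\bu\rangle-\ell_t(\bu)~.
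\]
Subtract, sum over $t$, and use $\sum_{t=1}^T\bz_t=-\btheta_{T+1}$. This gives the claim, since $\langle\btheta_{T+1},\bu\rangle-\frac{\eta}{2}\|\btheta_{T+1}\|_2^2$ equals the first term of the bound.
\end{proof}

For OGD we have $\bz_t=\bg_t$ and $\delta_t=0$, and this is the usual guarantee.

\section{Importance Weight Aware Updates}
\label{sec:iwa}

IWA updates apply to losses of the form $\ell_t(\bx)=\hat{\ell}_t(\langle\bq_t,\bx\rangle)$. Here, $\bq_t\in\R^d$ is a sample and $\hat{\ell}_t:\R\to(-\infty,+\infty]$ is a convex function that already includes the importance weight. The update of \citet{KarampatziakisL11} is $\bx_{t+1}=\bx_t-s_t(1)\bq_t$, where $s_t:[0,1]\to\R$ solves
\begin{equation}
\label{eq:ode}
s_t(0)=0,\qquad s_t'(h)=\eta\,\hat{\ell}_t'(p_t(h)),
\qquad\text{with } p_t(h)\triangleq\langle\bq_t,\bx_t-s_t(h)\bq_t\rangle~.
\end{equation}
In writing \eqref{eq:ode}, it is understood that $\hat{\ell}_t$ is differentiable at each $p_t(h)$.

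\paragraph{IWA Updates as Generalized Implicit Updates}
Let $\bg_t(h)\triangleq\hat{\ell}_t'(p_t(h))\bq_t$ be the gradient of $\ell_t$ at time $h$ of the flow. At the two endpoints we have $\bg_t=\bg_t(0)\in\partial\ell_t(\bx_t)$ and $\bg_t(1)\in\partial\ell_t(\bx_{t+1})$. Following \citet{ChenO23b}, we take as surrogate the average gradient
\begin{equation}
\label{eq:z}
\bz_t\triangleq\int_0^1\!\bg_t(h)\,\mathrm{d}h=\frac{1}{\eta}s_t(1)\bq_t,
\end{equation}
so that $\bx_{t+1}=\eta(\btheta_t-\bz_t)$ is exactly the IWA iterate.

\begin{theorem}
\label{thm:iwa}
Let $\hat{\ell}_t$ be convex and let $s_t$ be a continuously differentiable solution of \eqref{eq:ode}. Then, the vector $\bz_t$ in \eqref{eq:z} satisfies
\[
H_t(\bz_t)\leq H_t(\bg_t)-\frac{\eta}{2}\|\bg_t-\bz_t\|_2^2~.
\]
\end{theorem}

Theorem~3.2 of \citet{ChenO23b} assumes in addition that, for all $h\in[0,1]$, the numbers $\hat{\ell}_t'(p_t(h))$ and $\hat{\ell}_t'''(p_t(h))$ are both non-negative or both non-positive. Its conclusion is $H_t(\bz_t)\leq H_t(\bg_t)$. So, it is contained in Theorem~\ref{thm:iwa}.

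The proof uses a single property of the flow.

\begin{lemma}
\label{lemma:segment}
Under the assumptions of Theorem~\ref{thm:iwa}, $\bz_t$ is a convex combination of $\bg_t$ and $\bg_t(1)$.
\end{lemma}
\begin{proof}
Let $a(h)\triangleq\hat{\ell}_t'(p_t(h))=s_t'(h)/\eta$, so that $p_t'(h)=-\eta\|\bq_t\|_2^2\,a(h)$. The loss $\hat{\ell}_t(p_t(h))$ has derivative $-\eta\|\bq_t\|_2^2\,a(h)^2\leq0$. If $a$ vanishes at some time, then by convexity the loss is at its global minimum. Hence, it stays there, and $a$ stays zero. So, the continuous function $a$ never changes sign, and $p_t$ is monotone.

Since $\hat{\ell}_t'$ is non-decreasing, $a$ is monotone too. Therefore, $\int_0^1 a(h)\,\mathrm{d}h$ lies between $a(0)$ and $a(1)$. Multiplying by $\bq_t$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iwa}]
The function $\phi(\bz)\triangleq\ell_t^\star(\bz)-\langle\bz,\bx_{t+1}\rangle$ is convex and, by \eqref{eq:fy}, it is minimized at $\bg_t(1)\in\partial\ell_t(\bx_{t+1})$. So, Lemma~\ref{lemma:segment} gives
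\[
\phi(\bz_t)\leq\max\{\phi(\bg_t),\phi(\bg_t(1))\}=\phi(\bg_t)<\infty~.
\]
Expanding $\|(\btheta_t-\bz_t)-(\bg_t-\bz_t)\|_2^2$ and using $\eta(\btheta_t-\bz_t)=\bx_{t+1}$, we conclude that
\[
H_t(\bg_t)-H_t(\bz_t)
=\frac{\eta}{2}\|\bg_t-\bz_t\|_2^2+\phi(\bg_t)-\phi(\bz_t)
\geq\frac{\eta}{2}\|\bg_t-\bz_t\|_2^2~.\qedhere
\]
\end{proof}

Theorems~\ref{thm:regret} and~\ref{thm:iwa} together show that IWA updates satisfy, for all $\bu\in\R^d$,
\[
\Regret_T(\bu)\leq\frac{\|\bu\|_2^2-\|\bu-\bx_{T+1}\|_2^2}{2\eta}
+\frac{\eta}{2}\sum_{t=1}^T\|\bg_t\|_2^2
-\frac{\eta}{2}\sum_{t=1}^T\|\bg_t-\bz_t\|_2^2~.
\]
This is the bound of OGD minus a term that is positive as soon as one IWA step differs from the corresponding gradient step. As in \citet{ChenO23b}, the comparison is between upper bounds evaluated on the IWA iterates. It does not order the actual regrets of the two algorithms.

\subsection{Examples of Losses}

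We now go through the standard losses, whose IWA updates are listed in closed form in \citet[Table~1]{KarampatziakisL11}. For readability, we take unit importance weights.

\paragraph{Logistic loss: $\hat{\ell}(p)=\ln(1+e^{-yp})$, $y\in\{-1,1\}$.}
This loss is convex and smooth, so Theorem~\ref{thm:iwa} applies. On the other hand,
\[
\hat{\ell}'(p)=\frac{-y}{1+e^{yp}},
\qquad
\hat{\ell}'''(p)=\frac{y\,e^{yp}(1-e^{yp})}{(1+e^{yp})^3}
\]
have opposite signs whenever $yp<0$. \citet{ChenO23b} include this loss among their examples on the basis of an incorrect expression for $\hat{\ell}'''$. Theorem~\ref{thm:iwa} shows that their conclusion for it is nonetheless true.

\paragraph{Exponential and logarithmic losses.}
The functions $e^{-yp}$, $-\ln p$, and $-\ln(1-p)$, set to $+\infty$ where undefined, are convex and smooth on their domains. For the last two, the flow moves away from the singularity. Hence, Theorem~\ref{thm:iwa} applies whenever $\ell_t(\bx_t)$ is finite.

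\paragraph{Squared loss: $\hat{\ell}(p)=\frac12(p-y)^2$.}
Theorem~\ref{thm:iwa} applies again, and this example shows that its constant $\frac12$ cannot be increased. Take $\|\bq_t\|_2=1$ and fix $r\triangleq p_t(0)-y\neq0$. Then, $p_t(h)-y=re^{-\eta h}$, $\bg_t=r\bq_t$, and $\bz_t=\frac{1-e^{-\eta}}{\eta}r\bq_t$. For $c\in\R$, the value $\phi(c\bq_t)$ equals $\frac12(c-re^{-\eta})^2$ up to an additive constant, so $0\leq\phi(\bg_t)-\phi(\bz_t)\leq r^2/2$. As $\eta\to\infty$, the term $\frac{\eta}{2}\|\bg_t-\bz_t\|_2^2$ diverges, and so its ratio to $\delta_t$ tends to $1$.

\paragraph{Hinge loss: $\hat{\ell}(p)=\max(1-yp,0)$, $y\in\{-1,1\}$.}
This loss is not differentiable, and its IWA update is the gradient step stopped at the kink. Either $\bz_t=\bg_t$ and there is nothing to prove, or $\bz_t$ lies between $\bg_t$ and $\boldsymbol{0}\in\partial\ell_t(\bx_{t+1})$. In the second case, the proof of Theorem~\ref{thm:iwa} goes through with $\boldsymbol{0}$ in place of $\bg_t(1)$.

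\section{Conclusion}
\label{sec:conc}

An IWA step has the form $\bx_{t+1}=\bx_t-\eta[\alpha_t\nabla\ell_t(\bx_t)+(1-\alpha_t)\nabla\ell_t(\bx_{t+1})]$ for some $\alpha_t\in[0,1]$, where $\alpha_t=1$ would be the gradient step and $\alpha_t=0$ the implicit one. This fact and the Fenchel-Young inequality are enough to prove the theorem of \citet{ChenO23b}, with an explicit gain and without conditions on higher derivatives.

\end{document}
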